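\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Var}{Var}

\title{On Connected Sublevel Sets without a Wide Layer:\\ Depth Can Replace Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that depth alone flattens the loss barriers of narrow neural networks. Consider ReLU or Leaky-ReLU networks with $m$ outputs, any width $n\ge m+3$ and depth $L$, trained on $N$ distinct samples with a convex Lipschitz loss. If the product of their spectral norms is at most $B$, then any two networks are joined to each other, and to networks of nearly optimal loss, with barrier $O(BN/\sqrt L)$. The barrier is zero, with no norm bound, once $O(N)$ layers act linearly on the data. At fixed depth, we show that a constant-factor over-parameterization makes the norm-bounded ReLU solutions approximately star-shaped modulo permutations.
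\end{abstract}

\section{Introduction}
Independently trained neural networks can usually be joined by a path of low loss, often by one with a single bend \cite{Draxler,Garipov}. The guarantees that hold for arbitrary data attribute this to width. Nguyen \cite{Nguyen19} proved, for a class of deep networks trained on $N$ samples, that a layer of width $N$ rules out bad valleys and that a first layer of width $2N$ makes all sublevel sets connected. The second bound was later improved to $N+1$ \cite{Nguyen21}. Layers used in practice are much narrower, and \cite{Nguyen19} ends with the open problem of whether depth can make up for this. We study two questions:

\medskip
\textit{If the width is held far below $N$, does depth alone remove the barriers of the loss? If the depth is held fixed, can paths with one bend be guaranteed at a width that does not depend on $N$?}
\medskip

Our main result is a positive answer to the first question for networks whose product of spectral norms is bounded. It needs only $m+3$ neurons per layer, where $m$ is the output dimension. At this width all barriers between such networks, and all barriers that separate them from the infimum of the loss, decay like $L^{-1/2}$ with the depth $L$ (Theorem \ref{thm:depth}). The bound does not depend on the input dimension or on the distances between the samples. The architecture is the standard one, without skip connections, and nothing is assumed about how the networks were trained.

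The key idea is to look at layers that act linearly on the training set. We first prove an exact statement without norm bounds: in every strict sublevel set, all networks with $O(N)$ such layers lie in one valley, and this valley reaches the infimum of the loss (Theorem \ref{thm:idle}). The reason is that linear layers can be transported through nonlinear ones to the top of the network. There they emulate a wide layer, which then absorbs the layers below it one at a time. A variance inequality shows that every sufficiently deep network of bounded norm contains a long run of almost linear layers.

For the second question we show that if a ReLU network of width $k$ fits the data, then at width $Ck$ there is a single center that every norm-bounded network reaches along a straight line with a small barrier, after a permutation of its neurons (Theorem \ref{thm:star}). The constant $C$ depends neither on $N$ nor on the input dimension. This proves a norm-bounded form of the star domain conjecture \cite{Sonthalia}. Two longer proofs are given in the appendix.

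\section{Background}
Let $x_1,\dots,x_N\in\RR^d$ be distinct samples. A network of depth $L$ has $L-1$ hidden layers of width $n$, output dimension $m$, and parameters $\theta=(W_l,b_l)_{l=1}^L$. It computes
\[
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)\quad(l<L),\qquad f_\theta(x)=z_L .
\]
Here $\sigma(u)=\max(u,\gamma u)$, which is ReLU for $\gamma=0$ and Leaky-ReLU for $0<\gamma<1$. Vectors carry the Euclidean norm and matrices the spectral norm. Let $F(\theta)\in\RR^{N\times m}$ have rows $f_\theta(x_i)$. The training loss is $\Phi(\theta)=\varphi(F(\theta))$, where $\varphi:\RR^{N\times m}\to\RR$ is convex. We put $p^*=\inf\varphi$.

\begin{definition}[\cite{Nguyen19}]
A \emph{valley} is a connected component of a strict sublevel set $S_\alpha=\{\theta:\Phi(\theta)<\alpha\}$. It is \emph{bad} if the infimum of $\Phi$ on it exceeds $p^*$.
\end{definition}
Since $S_\alpha$ is open, valleys are path-connected. We will use the following fact from \cite{Nguyen19}.

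\begin{lemma}\label{lem:span}
If $p_1,\dots,p_N\in\RR$ are distinct, then the matrix $(\sigma(p_i+\beta_k))_{i,k}$ is invertible for some $\beta_1,\dots,\beta_N\in\RR$.
\end{lemma}
\begin{proof}
The slope of $\beta\mapsto\sum_ic_i\sigma(p_i+\beta)$ jumps by $(1-\gamma)c_i$ at $-p_i$. So this function vanishes identically only if $c=0$, and the vectors $(\sigma(p_i+\beta))_i$ span $\RR^N$.
\end{proof}

\begin{definition}
A hidden layer $l$ is \emph{idle} if $z_l(x_i)\ge0$ entrywise for every sample $x_i$.
\end{definition}

It is convenient to declare some hidden neurons \emph{linear}, meaning that their activation is the identity. The other neurons are \emph{ordinary}. A network with linear neurons determines a standard network $\iota(\theta)$ as follows. For each linear neuron, with pre-activation $z$, let $c=\max_i\max(-z(x_i),0)$. Add $c$ to its bias, and subtract $c$ times its outgoing weights from the biases of the next layer.

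The map $\iota$ is continuous and preserves the outputs on the samples. If a neuron has nonnegative pre-activations on all samples, then $\iota(\theta)$ is the same whether that neuron is declared linear or ordinary. We may therefore build paths out of networks with linear neurons, and change the status of a neuron whenever its pre-activations are nonnegative. Applying $\iota$ gives a continuous path of standard networks with the same loss.

\section{Key Result: Idle Layers Lead to a Single Global Valley}
In this section and the next, $n\ge m+3$ and
\[
q=\begin{cases}1+\big\lceil 2N/(n-m-2)\big\rceil&\text{for ReLU},\\ 3N+1&\text{for Leaky-ReLU}.\end{cases}
\]

\begin{property}\label{P}
The network has $q$ idle hidden layers. For Leaky-ReLU these layers are consecutive.
\end{property}

\begin{theorem}\label{thm:idle}
For every $\alpha\in\RR$ the following hold:
\begin{enumerate}
\item All points of $S_\alpha$ that satisfy Property \ref{P} lie in the same valley.
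\item A valley that contains such a point is not bad.
\end{enumerate}
\end{theorem}

The idle layers may be anywhere in the network. The other layers are arbitrary: they may have huge weights, use all their neurons, or map different samples to the same point. Two consequences follow at once.

\begin{corollary}\label{cor:exact}
\begin{enumerate}
\item Take any two networks $\theta,\theta'$ of width $n$ and equal depth. Deepen each by inserting $q$ linear identity layers just before the activation of a hidden layer. For every $\alpha>\max(\Phi(\theta),\Phi(\theta'))$, the deepened networks lie in one valley of $S_\alpha$, and this valley is not bad.
\item For ReLU and fixed $n,m,N$, there is a union $U$ of orthants of the parameter space that omits only an $e^{-\Omega(L)}$ fraction of the orthants and has the following property. No bad valley meets $U$, and each set $S_\alpha\cap U$ lies in a single valley.
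\end{enumerate}
\end{corollary}
\begin{proof}
The insertion keeps the outputs, and $\iota$ turns the new layers into idle ones. For ReLU, a hidden layer $l\ge2$ with nonnegative weights and biases is idle. In a uniformly random orthant these $L-2$ events are independent and have probability $p=2^{-n(n+1)}$ each. If $(L-2)p\ge2q$, Chernoff's bound shows that fewer than $q$ of them occur with probability at most $e^{-(L-2)p/8}$.
\end{proof}

We turn to the proof of the theorem. Fix $\alpha$. A \emph{move} is a path on which the loss stays below $\alpha$. Put $\sigma_s(u)=\sigma(u+s)-s$ for $s\ge0$. An ordinary neuron can be given the activation $\sigma_s$ by adjusting its bias and the biases of the next layer. The following are moves.
\begin{enumerate}
\item[(M1)] Any sufficiently small perturbation.
\item[(M2)] Any change to the incoming weights and bias of a neuron whose outgoing weights are zero, and any change to the outgoing weights of a neuron that vanishes on all samples.
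\item[(M3)] A change of coordinates in a linear layer. We compose the affine map into the layer with an affine map $T$ of positive determinant, and the affine map out of it with $T^{-1}$. Such $T$ form a path-connected group, so this can be done with constant output.
\item[(M4)] Replacing a linear neuron by a neuron with activation $\sigma_s$, or conversely, when its pre-activations are at least $-s$. While the neuron is linear, we raise its bias by $s$ and compensate in the next layer. Then we change its status.
\end{enumerate}
The first lemma transports the idle layers to the top.

\begin{lemma}\label{lem:slide}
Every point of $S_\alpha$ with Property \ref{P} can be moved to a point whose last $q$ hidden layers are linear.
\end{lemma}
\begin{proof}
Declare $q$ idle layers as in Property \ref{P} to be linear. Suppose that layers $a+1,\dots,b-1$ are linear and that the hidden layer $b$ is ordinary. We take $b-a-1=1$ for ReLU and $b-a-1=q$ for Leaky-ReLU. It suffices to move to a point where layer $a+1$ is ordinary and layers $a+2,\dots,b$ are linear, since this exchange can be repeated.

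By (M1), assume that $W_{a+2},\dots,W_b$ are invertible. For $l=b-1,\dots,a+1$ in turn, choose a permutation matrix $\Pi$ with $\det(\Pi^{-1}W_{l+1})>0$, and apply (M3) to layer $l$ with $T(h)=\Pi^{-1}(W_{l+1}h+b_{l+1})$. This gives $W_{l+1}=\Pi$ and $b_{l+1}=0$. We name the neurons so that these permutations are identities. Then layers $a+1,\dots,b$ have a common pre-activation $y$, and $h_b=\sigma(y)$.

For ReLU, use (M4) to give layer $a+1$ the activation $\sigma_s$ with $s$ large, and decrease $s$ to zero. The output is constant, because $\sigma(\sigma_s(y))=\sigma(\max(y,-s))=\sigma(y)$. At $s=0$ layer $b$ has pre-activation $\sigma(y)\ge0$, so it can be declared linear.

Leaky-ReLU is not idempotent, and the layers between $a+1$ and $b$ have to compensate during the exchange. This is done in Appendix \ref{app:leaky}.
\end{proof}

The second lemma frees neurons in linear layers.

\begin{lemma}\label{lem:straight}
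Let layers $a+1,\dots,b$ be linear, and suppose that only the first $r<n$ rows of $W_{b+1}$ can be nonzero. By changing only these layers and the first $r$ rows of $(W_{b+1},b_{b+1})$, one can move to a point where:
\begin{enumerate}
\item the first $r$ neurons of each layer $a+2,\dots,b+1$ copy the first $r$ neurons of the previous layer;
\item the other neurons of layers $a+1,\dots,b$ have zero incoming weights, biases and outgoing weights.
\end{enumerate}
\end{lemma}
\begin{proof}
By (M1), the first $r$ rows of $W_{b+1}$ may be assumed independent. As $r<n$, the first $r$ coordinates of $W_{b+1}h+b_{b+1}$ can be completed to an affine map $T:\RR^n\to\RR^n$ of positive determinant. Apply (M3) to layer $b$. Layer $b+1$ now copies the first $r$ neurons of layer $b$, and the other neurons of layer $b$ have zero outgoing weights. Set their incoming weights and biases to zero by (M2). Repeat with $b-1,\dots,a+1$ in place of $b$.
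\end{proof}

\subsection{Proof of Theorem \ref{thm:idle}}
Let $\theta\in S_\alpha$ satisfy Property \ref{P}, and fix any $\hat Y$ with $\varphi(\hat Y)<\alpha$. We will move $\theta$ to a point that has output $\hat Y$ and does not depend on $\theta$. This proves both statements, since $\varphi(\hat Y)$ can be made to approach $p^*$.

\medskip\noindent\underline{Step 1: Emulating a wide layer.}
Put $a=L-1-q$ and $h=h_a$. We call layers $1,\dots,a$ the lower layers. Apply Lemma \ref{lem:slide}, and then Lemma \ref{lem:straight} with $b=L-1$ and $r=m$. The first $m$ neurons of layer $a+1$ now compute an affine function $A(h)$, which is copied to the output. All other neurons of layers $a+1,\dots,L-1$ are disconnected.

By (M2), let neurons $m+1$ and $m+2$ of layer $a+1$ compute affine functionals $u_1(h)$ and $u_2(h)$, and let the same two neurons of the higher hidden layers copy them. Layers $a+2,\dots,L-1$ have $(q-1)(n-m-2)\ge2N$ further neurons. Choose $2N$ of them, at positions fixed once and for all, declare them ordinary, and index them by $(c,k)\in\{1,2\}\times\{1,\dots,N\}$. Neuron $(c,k)$ reads $u_c(h)$ from the previous layer and has bias $\beta_{ck}$. It sends weights $v_{ck}\in\RR^m$ to the first $m$ neurons of the next layer. The network computes
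\begin{equation}\label{eq:model}
A(h)+\sum_{c=1}^2\sum_{k=1}^Nv_{ck}\,\sigma\big(u_c(h)+\beta_{ck}\big),
\end{equation}
and at present all $v_{ck}$ are zero. We call the $N$ neurons with a given $c$ a \emph{bank}. A bank is \emph{off} if all its $v_{ck}$ vanish.

\medskip\noindent\underline{Step 2: Following a path of the lower layers.}
Two samples are in the same \emph{class} if they have the same value of $h$. A choice of $(u_c,\beta_c)$ is \emph{complete} if the matrix $M=(\sigma(u_c(h(x_i))+\beta_{ck}))_{i,k}$, with one row per class, has full row rank. Complete choices exist: take $u_c$ that separates the classes, and apply Lemma \ref{lem:span}.

If a bank is off, we can \emph{hand over} to it. First give it any complete choice by (M2). The current output is constant on classes, so this bank can produce it alone. Since \eqref{eq:model} is linear in $(A,v)$, a line segment of constant output leads to a point where $A=0$ and the other bank is off.

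Now suppose that a bank is off, and consider a path of the lower layers, indexed by $t\in[0,1]$, on which the classes do not change. A choice that is complete at one time is complete at all nearby times. Hence $[0,1]$ splits into finitely many closed intervals, each with a choice that is complete throughout. At the start of each interval, we pause and hand over to the bank that is off, using that choice. We then traverse the interval, taking the outgoing weights of this bank to be $M^T(MM^T)^{-1}$ times the fixed matrix of class outputs. These weights are continuous in $t$. So the whole path can be followed with constant output, and a bank is off at the end.

\medskip\noindent\underline{Step 3: Making all lower layers linear.}
We treat $l=a,\dots,1$ in turn. Suppose that layers $l+1,\dots,a$ are linear and a bank is off. By (M1), assume that $W_{l+1},\dots,W_a$ are invertible. Consider replacing $b_l$ by $b_l+s\ones$ for $s\ge0$. The classes at time $s$ are the level sets of $i\mapsto\sigma(z_l(x_i)+s\ones)$.

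For Leaky-ReLU they do not depend on $s$. For ReLU, two samples are in the same class exactly when, in each coordinate, their values of $z_l$ are equal or are both at most $-s$. The set of such $s\ge0$ is empty or is a closed interval starting at zero. Thus there are finitely many times $0\le s_1<\dots<s_j$ such that the classes are constant on each of $[0,s_1],(s_1,s_2],\dots,(s_j,\infty)$.

We reach $s_1$ by Step 2. We go slightly beyond it by (M1), changing only $b_l$, so that a bank stays off. Then we use Step 2 again, and so on. After finitely many moves $s$ is so large that layer $l$ is idle, and we declare it linear.

\medskip\noindent\underline{Step 4: Reaching a common point.}
If $a\ge1$, apply Lemma \ref{lem:straight} to layers $1,\dots,a$ with $r=m+2<n$. In all cases the network now has the form \eqref{eq:model} with $h=x$, where $A,u_1,u_2$ are computed in the first layer. Every parameter other than $(A,u,\beta,v)$ has a value that does not depend on $\theta$, and a bank is off. After a hand-over if necessary, it is bank $1$.

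The samples are distinct, so there is a fixed choice of $(u_1,\beta_1)$ for which $M$ is an invertible $N\times N$ matrix. Give it to bank $1$. Move $(A,v)$ along a line segment to the point where $A=0$, bank $2$ is off, and bank $1$ has weights $M^{-1}\hat Y$. The output moves along a line segment to $\hat Y$, so the loss stays below $\alpha$ by convexity. Finally set $u_2$ and $\beta_2$ to zero. The resulting point does not depend on $\theta$. \qed

\section{Large Depth Leads to Vanishing Barriers}
We now drop the assumption that there are idle layers. Write $\norm{F}_N=\norm{F}_{\mathrm F}/\sqrt N$ for the root mean square over the samples, and suppose that $\varphi$ is $\Lambda$-Lipschitz for this norm. The mean cross-entropy has $\Lambda=\sqrt2$. The root mean square error, which has the same sublevel sets as the square loss, has $\Lambda=1$.

\begin{theorem}\label{thm:depth}
Let $n\ge m+3$, $L>q$, and $\norm{x_i}\le1$ for all $i$. For $B>0$ put
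\[
\eps=\Lambda Bq\sqrt{2/L}.
\]
Then for every $\alpha$, all networks with $\prod_{l=1}^L\norm{W_l}\le B$ and $\Phi(\theta)<\alpha$ lie in the same valley of $S_{\alpha+\eps}$, and this valley is not bad.
\end{theorem}

Since $q\le3N+1$, the barrier is $O(\Lambda BN/\sqrt L)$ at every width $n\ge m+3$. For ReLU and $2m+4\le n\le N$ it is $O(\Lambda BN/(n\sqrt L))$. The biases are not restricted, and for fixed data the barrier tends to zero whenever $B=o(\sqrt L)$.

The norm bound holds automatically for interpolating networks of minimum weight norm. Fix the data and the labels. Step 4 above gives an interpolating network that reads its input through a single functional. It can be lengthened by layers that have one nonzero weight, equal to $1$. So the minimum of $\sum_l\norm{W_l}_{\mathrm F}^2$ over interpolating networks is at most $L+C_0$, with $C_0$ independent of $L$. By the AM--GM inequality, $\sum_l\norm{W_l}_{\mathrm F}^2\le L+C$ implies $\prod_l\norm{W_l}\le e^{C/2}$. Hence all interpolating networks within an additive constant of the minimum are joined with barrier $O(L^{-1/2})$.

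The proof rests on the fact that each nonlinearity uses up some of the variance of the data. For a vector-valued function $y$ on the samples, with mean $\bar y$, let
\[
\Var(y)=\norm{y-\bar y}_N^2=\frac1{2N^2}\sum_{i,j}\norm{y(x_i)-y(x_j)}^2 .
\]

\begin{lemma}\label{lem:variance}
Let $\theta$ be any network and let $0\le k<L-q$. There is a path from $\theta$ to a network with $q$ consecutive idle layers, along which only biases change and
\[
\norm{F-F(\theta)}_N\le q\sqrt{\frac{2\Var(h_k)}{L-k}}\ \prod_{l>k}\norm{W_l}.
\]
\end{lemma}
\begin{proof}
Let $r_l=z_l-h_l=(1-\gamma)\min(z_l,0)$. Each coordinate of $h_l$ and of $r_l$ is a nondecreasing function of the same coordinate of $z_l$. Their differences between two samples therefore never have opposite signs, and
\[
\Var(h_l)+\Var(r_l)\le\Var(z_l)\le\norm{W_l}^2\Var(h_{l-1}).
\]
Put $B_l=\prod_{j>l}\norm{W_j}$ and $e_l=B_l\sqrt{\Var(r_l)}$. Multiplying by $B_l^2$ and summing over $l$ gives
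\[
\sum_{l=k+1}^{L-1}e_l^2\le B_k^2\Var(h_k).
\]
Layers $k+1,\dots,L-1$ contain $\lfloor(L-k-1)/q\rfloor\ge(L-k)/(2q)$ disjoint runs of $q$ consecutive layers. By averaging and the Cauchy--Schwarz inequality, one run $\mathcal I$ satisfies
\begin{equation}\label{eq:run}
\sum_{l\in\mathcal I}e_l\le qB_k\sqrt{2\Var(h_k)/(L-k)} .
\end{equation}

For $s\ge0$ and $l\in\mathcal I$, define at the original pre-activations
\[
d_l=\sigma_s(z_l)-\sigma(z_l)=\max\big(r_l,-(1-\gamma)s\big).
\]
This is a $1$-Lipschitz function of $r_l$, so $\Var(d_l)\le\Var(r_l)$. Give each layer $l\in\mathcal I$ the activation $\sigma_s-\bar d_l$. This only changes biases, depends continuously on $s$, and gives $\theta$ at $s=0$. Denote the new features by $\tilde z_l$ and $\tilde h_l$. For $l\in\mathcal I$ we have $\tilde h_l-h_l=\sigma_s(\tilde z_l)-\sigma_s(z_l)+d_l-\bar d_l$, and so
\[
\|\tilde h_l-h_l\|_N\le\norm{W_l}\,\|\tilde h_{l-1}-h_{l-1}\|_N+\sqrt{\Var(r_l)} .
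\]
For $l\notin\mathcal I$ the same holds without the last term. Thus, for every $s$, the output changes by at most the left side of \eqref{eq:run}. The recursion also bounds every $\tilde z_l$ uniformly in $s$. So for large $s$ the actual pre-activations $\tilde z_l+s\ones$ of the layers in $\mathcal I$ are positive.
\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}
Apply Lemma \ref{lem:variance} with $k=0$, noting that $\Var(h_0)\le1$. Along the path the loss is at most $\Phi(\theta)+\eps<\alpha+\eps$, and the end point satisfies Property \ref{P}. Theorem \ref{thm:idle} at level $\alpha+\eps$ gives the result. \qed

\medskip
Other values of $k$ allow norms that grow exponentially with depth. For example, suppose that $\norm{W_l}\le1+1/K$ and $\Var(h_l)\le1$ for all $l$, where $K$ is an integer with $q<K\le L$. Taking $k=L-K$ bounds the barrier by $e\Lambda q\sqrt{2/K}$.

\section{Constant-Factor Over-Parameterization Leads to Almost Star-Shaped Sublevel Sets}
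We now fix the depth and ask for simple paths. In this section $\sigma$ is ReLU, inputs lie in the unit ball, and there is no output bias, as in \cite{Nguyen21,NBM}. Let $\Omega_n(B)$ be the set of networks of width $n$ and depth $L$ with $\norm{W_l}\le B$ and $\norm{b_l}\le B$ for all $l$. If $\pi$ permutes the neurons within each hidden layer, we write $\pi\theta$ for the permuted network. It computes the same function as $\theta$.

\begin{theorem}\label{thm:star}
Let $L\ge4$, $B\ge1$ and $0<\eps<1$. There are $C>0$ and $\tau,\rho\in(0,1)$, depending only on $L,B,m,\eps$, such that the following holds with $\lambda(t)=\min(1,t/\tau)$. For every $g\in\Omega_k(B)$ and $n\ge Ck$ there is a network $\theta^*$ of width $n$, with $f_{\theta^*}=f_g$ on the unit ball, such that:
\begin{enumerate}
\item Every $\theta\in\Omega_n(B)$ admits a random permutation $\pi$ for which, whenever $\norm x\le1$,
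\[
\EE_\pi\max_{0\le t\le1}\norm{f_{(1-t)\pi\theta+t\theta^*}(x)-(1-\lambda(t))f_\theta(x)-\lambda(t)f_g(x)}\le\eps .
\]
\item If all columns of $W_L$ have norm at most $\rho$, then $\pi$ is uniformly distributed.
\end{enumerate}
\end{theorem}

In words, the line segment from $\pi\theta$ to $\theta^*$ is almost a line segment in function space. The statement does not involve the data, so it also applies to population losses.

\begin{corollary}\label{cor:star}
Let $\Phi(\theta)=\EE\,\ell(f_\theta(x),y)<\infty$ for any data distribution, where $\ell\ge0$ is convex and $\Lambda$-Lipschitz in its first argument. Fix $L\ge4$, $B\ge1$ and $0<\eps<1$. There are $k$ and $g\in\Omega_k(B)$ with $\Phi(g)\le\eps+\inf_n\inf_{\Omega_n(B)}\Phi$. For any such $g$ and every $n\ge Ck$, there is one network $\theta^*$ with $\Phi(\theta^*)=\Phi(g)$ such that every $\theta\in\Omega_n(B)$ has a permutation $\pi$ with
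\[
\Phi\big((1-t)\pi\theta+t\theta^*\big)\le(1-t)\Phi(\theta)+t\Phi(\theta^*)+(\Lambda+1)\eps\qquad\text{for all }t\in[0,1].
\]
\end{corollary}
\begin{proof}
The network $g$ exists because the infimum is finite. Integrate Theorem \ref{thm:star} over $x$, and fix a permutation whose integrated error is at most $\eps$. By convexity, the loss at time $t$ is at most $(1-\lambda(t))\Phi(\theta)+\lambda(t)\Phi(g)+\Lambda\eps$. Now use $0\le\lambda(t)-t\le1$ and $\Phi(g)-\Phi(\theta)\le\eps$.
\end{proof}

In particular, if a teacher in $\Omega_k(B)$ has optimal loss, then width $Ck$ suffices for every sample size and input dimension. Suppose also that a training algorithm returns networks in $\Omega_n(B)$ whose output columns have norm at most $\rho$, and that its output distribution is invariant under permutations. By the second statement of the theorem no alignment is then needed. Two runs are joined by a path with one bend at $\theta^*$, whose expected barrier is $O((\Lambda+1)\eps)$.

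The center contains a few neurons that measure the position $t$ on the segment. Early on the segment they switch off the last hidden layer of $\theta$ in small random groups, while copies of $g$ supply the missing part of the output. The proof is in Appendix \ref{app:star}.

\section{Optimality and Limits of the Results}
The width in Theorem \ref{thm:idle} is within two of the best possible when $m\ge2$. Take the square loss, with labels that affinely span $\RR^m$. Every network of sufficiently small loss has $\operatorname{rank}W_L=m$. For $n<m$ this is impossible, so every valley is bad. For $n=m$ we use the determinant argument of \cite{Nguyen21}. The sign of $\det W_L$ is constant on every sufficiently low valley, but it is reversed by exchanging two neurons of the last hidden layer. So either every valley is bad, or inserting idle layers into a network of small loss gives two networks with Property \ref{P} in different valleys. In both cases the theorem fails, whatever the value of $q$.

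For fixed $n,m,d$, the order $q=O(N)$ is also optimal. Suppose that the networks of depth $q+1$ have fewer than $Nm$ parameters. Their outputs then form a semialgebraic set of dimension less than $Nm$, whose closure has measure zero. For almost all labels, every valley of the square loss is therefore bad.

We do not claim that all sublevel sets become exactly connected at large depth. The exact statements concern networks with idle layers. Theorem \ref{thm:depth} has an error $\eps$ and a norm bound on the end points, and its paths may leave the norm ball. Likewise, the center in Theorem \ref{thm:star} lies outside $\Omega_n(B)$, the constant $C$ is very large, and we do not show that gradient descent finds this center. None of the results implies convergence of gradient descent.

\section{Related Work}
The closest results are those of Nguyen \cite{Nguyen19,Nguyen21} and of Venturi, Bandeira and Bruna \cite{Venturi}. For piecewise linear activations and arbitrary data, they need a layer of width at least $N$. The hand-over between two sets of $N$ neurons in Step 2 comes from these papers. Freeman and Bruna \cite{Freeman}, and recently Baturin \cite{Baturin}, bound barriers that vanish with the width of shallow networks. Theorem \ref{thm:depth} is a counterpart in which the depth grows instead. Kuditipudi et al.\ \cite{Kuditipudi} connect solutions that are stable under dropout or noise, and Shevchenko and Mondelli \cite{Shevchenko} verify dropout stability in the mean-field regime. Nguyen, Br\'echet and Mondelli \cite{NBM} reach width of order $\sqrt N$ under assumptions on the learned features. Kawaguchi, Huang and Kaelbling \cite{Kawaguchi} study how depth affects the values of local minima. We know of no earlier bound on barriers that vanishes at constant width.

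Several of our tools have been used for other purposes. Emulating a wide layer by narrow ones is standard in approximation theory \cite{Lu,Kidger}. Identity layers are inserted in \cite{Net2Net}, and \cite{Bai} shows that such insertions preserve critical points. The first part of Corollary \ref{cor:exact} is an analogue for depth of the connectivity gained by adding neurons in \cite{Simsek}. Layers that act linearly on the data are used in \cite{Yun,Christof} to construct spurious local minima. Theorem \ref{thm:idle} shows that, with enough such layers, these minima lie in no bad valley. The first inequality in Lemma \ref{lem:variance} is the firm nonexpansiveness of $\sigma$ \cite{Combettes}. Related ways in which norm bounds make layers simple appear in \cite{Anil,Golowich,Jacot}.

Entezari et al.\ \cite{Entezari} conjectured that the solutions found by stochastic gradient descent form a convex set modulo permutations, and Sonthalia et al.\ \cite{Sonthalia} weakened this to a star domain. Lin, Li and Wu \cite{Lin} proved star-shaped connectivity for finitely many typical minima of linear networks and of two-layer teacher--student models. For noise-stable deep networks, the paths of \cite{Kuditipudi} have $10$ segments, or $13$ when they pass through a narrow network. We borrow from that paper the idea of passing through a narrow network. Using a bias as an extra input, in order to prescribe the loss on a slice of parameter space, is an idea of Czarnecki et al.\ \cite{Czarnecki}.

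\paragraph{Conclusion.}
A run of $O(N)$ narrow linear layers can do the work of one wide layer, and deep networks of bounded norm are close to having such a run. Depth alone therefore drives their barriers to zero at constant width. At fixed depth, the width needed for paths with one bend is governed by the size of a good network rather than by the number of samples.

\paragraph{Open problem.}
\textit{What is the optimal rate in Theorem \ref{thm:depth}, and is there a version for smooth activation functions, where no layer is exactly linear?}

\appendix

\section{Proof of Lemma \ref{lem:slide} for Leaky-ReLU}\label{app:leaky}
The data may span all $n$ dimensions of the linear layers, in which case no neuron is free. We create free neurons by moving two coordinates of the data onto a line and back.

\begin{lemma}\label{lem:flatten}
Let $N$ distinct points of $\RR^2$ pass through $3N$ linear layers of width two and a final affine map, all equal to the identity. There is a path of such networks, with changes of status as in Section 2, along which every point is mapped to itself. At its end the $N$ middle layers are linear, and the points take values $(p_i,0)$ in them, with distinct $p_i$.
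\end{lemma}
\begin{proof}
Regard each layer as an affine map, followed by the activations and another affine map. The actual weights are obtained by composing adjacent affine maps. In round $k\le N$ we modify layers $k$ and $3N+1-k$. Before this round, layers $k,\dots,3N+1-k$ are linear identities. They carry $N$ distinct points, at least $k-1$ of which lie on the first axis. If all of them do, we stop.

Otherwise their convex hull has a vertex $P$ off the axis. Choose $w$ with $w_1\ne0$ and $w\cdot P<w\cdot P'$ for every other point $P'$. The line $\{y:w\cdot y=w\cdot P\}$ meets the axis at a point $P+u$, where $u\ne0$ and $w\cdot u=0$. For $\delta>0$ and $t\in[0,1]$ define
\[
\xi_t(y)=(w+\delta u)\cdot(y-P)-\frac{t\delta\norm u^2}{1-\gamma},\qquad
T_t(y)=y+\frac{\sigma(\xi_t(y))-\xi_t(y)}{\delta\norm u^2}\,u .
\]
Then $T_t(P)=P+tu$. If $\delta$ is small, then $\xi_t(P')>0$ for all $t$ and all other points $P'$, so $T_t$ fixes these points.

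Choose the sign so that the affine coordinates $(\xi_t(y),\pm w\cdot y)$ are positively oriented. In these coordinates $T_t$ applies $\sigma$ to the first entry and the identity to the second. So $T_t$ is a layer with one ordinary and one linear neuron, and its parameters are continuous in $t$. Since $\xi_0\ge0$ on all points, we reach $T_0$ from the identity layer by (M3) and a change of status.

The same formulas with $(P+tu,-u)$ in place of $(P,u)$ give a layer $T_t'$ that sends $P+tu$ to $P$ and, for small $\delta$, fixes the other points. Put $T_t$ in layer $k$ and $T_t'$ in layer $3N+1-k$, and let $t$ run from $0$ to $1$. The outputs do not change. In the layers in between, $P$ has been replaced by $P+u$. This point lies on the axis, and it differs from the others because $w\cdot(P+u)=w\cdot P$.
\end{proof}

We return to the proof of Lemma \ref{lem:slide}. Layers $a+1,\dots,b$ have the common pre-activation $y=z_b$, and there are $q-1=3N$ layers strictly between $a+1$ and $b$. All activations are injective and the samples are distinct. By induction over the layers, the initial perturbation can therefore be chosen so that every coordinate of $y$ takes $N$ distinct values.

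We transfer the activation from layer $b$ to layer $a+1$, one coordinate $j$ at a time. Choose two coordinates other than $j$. Whether or not they have already been treated, they carry $N$ distinct points of the plane through the $3N$ intermediate layers. Apply Lemma \ref{lem:flatten} to them.

In each of the $N$ middle layers, one neuron now vanishes on all samples. By (M2), cut the outgoing weights of these neurons, declare them ordinary, and let the $k$-th one compute $\sigma(p_i+\beta_k)$ on sample $i$, with $\beta_k$ from Lemma \ref{lem:span}. Let $e_k$ be its weight to neuron $j$ of the next layer. For now $e=0$. Coordinate $j$ is copied linearly up to layer $b$. Thus we can add any amounts $\Delta_1,\dots,\Delta_N$ to the $j$-th coordinates of $z_b(x_1),\dots,z_b(x_N)$, with $e$ depending linearly on $\Delta$.

Write $y_i$ for the $j$-th coordinate of $y(x_i)$, and let $S\ge\max_i|y_i|$. Give neuron $j$ the activation $\sigma_s$ in layer $a+1$ and the activation $\sigma_{S-s}$ in layer $b$. By (M4) we can start at $s=S$. Decrease $s$ to zero, and take
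\[
\Delta_i(s)=\sigma_{S-s}^{-1}\big(\sigma(y_i)\big)-\sigma_s(y_i).
\]
This is continuous in $s$, because $\gamma>0$. It keeps the output of neuron $j$ of layer $b$ equal to $\sigma(y_i)$, and it vanishes at $s=S$ and at $s=0$.

At the end neuron $j$ of layer $a+1$ is ordinary, and neuron $j$ of layer $b$ can be made linear by (M4). Since $e=0$ again, we can reverse all the moves made in the other two coordinates. This restores the identity layers. Treating $j=1,\dots,n$ completes the exchange. \qed

\section{Proof of Theorem \ref{thm:star}}\label{app:star}
Put $R=(8B)^L$. In this proof $O(\cdot)$ hides factors $(mR)^c$, where $c$ is an absolute constant. Let $\tau\le1/2$ be the reciprocal of an integer, to be chosen at the end, and set
\[
J=\tau^{-2L-2},\qquad I=J\tau,\qquad t_i=i/J,\qquad\rho=\tau/J,\qquad H=\lceil mB^2/\rho^2\rceil,\qquad\Gamma=4RJ^4 .
\]
Let $\mathcal N$ be a finite $(\tau/\sqrt H)$-net of the ball of radius $B$ in $\RR^m$. The letter $Q$ denotes constants that depend only on $L,B,m,\tau$ and may change from line to line. Put $\omega=(k/n)^{1/6}$. We take $C$ so large that $n^{-1/3}\le J^{-3}/4$ and $n\ge2K$, where $K=(J+1)(k+1)+H|\mathcal N|\le Qk$.

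The function $\kappa(t)=\lambda(t)/\max(t,\tau^2)^L$ has Lipschitz constant at most $L\tau^{-2L-1}=L\tau J$ on $[0,1]$, and $|t^L\kappa(t)-\lambda(t)|\le\tau$. Define $c_i=\kappa(t_i)-\kappa(t_{i+1})$ for $i<J$, and $c_J=1$. Then
\begin{equation}\label{eq:ci}
|c_i|\le L\tau\quad(i<J),\qquad\sum_{i\ge i_0}c_i=\kappa(t_{i_0}).
\end{equation}
Append a constant entry $1$ to each hidden layer of $g$. This gives features $g_l(x)\in\RR^{k+1}$ with $g_1=\sigma(V_1x+v_1)$, $g_l=\sigma(V_lg_{l-1})$ for $2\le l<L$, and $f_g=V_Lg_{L-1}$. All $V_l$ and $v_1$ have norm at most $2B$.

\medskip\noindent\underline{Step 1: The center.}
All parameters of $\theta^*$ that are not listed below are zero.
\begin{itemize}
\item Each layer $l\le L-2$ has $k+1$ \emph{carriers}. They are connected by the weights $V_l$, with bias $v_1$ in the first layer.
\item Layer $L-3$ has one further neuron, the \emph{timer}, with bias $1$.
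\item Layer $L-2$ has $J$ \emph{alarms}. Alarm $i\in\{0,\dots,J-1\}$ has weight $1/J$ from the timer and bias $-t_i/J$.
\end{itemize}
Each neuron of layer $L-1$ has a label in $\{0,\dots,J\}$. A neuron with label $i<J$ has weight $-\Gamma$ from alarm $i$. There are three kinds of neurons in this layer.
\begin{itemize}
\item For each $0\le i\le J$ there is a \emph{replica} of $k+1$ neurons with label $i$. It reads the carriers through $V_{L-1}$ and has output weights $c_iV_L$.
\item For each $v\in\mathcal N$ there are $H$ \emph{slots} with label $I$ and output weight $-v/\tau$.
\item The other $n-K$ neurons form $I$ \emph{groups} with labels $0,\dots,I-1$, whose sizes differ by at most one.
\end{itemize}
At $\theta^*$ every alarm has value at least $J^{-2}$. This switches off all of layer $L-1$ except replica $J$, so $f_{\theta^*}=f_g$ on the unit ball.

\medskip\noindent\underline{Step 2: The permutation.}
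Let $\theta\in\Omega_n(B)$, and let $a_j$ be the columns of $W_L$. Call neuron $j$ of layer $L-1$ heavy if $\norm{a_j}>\rho$, and light otherwise. Since $\norm{W_L}_{\mathrm F}^2\le mB^2$, at most $H$ neurons are heavy. Send each heavy neuron to its own slot, with $\norm{v-a_j}\le\tau/\sqrt H$. Send the light neurons uniformly at random to the remaining positions. Permute the other hidden layers uniformly and independently. If no neuron is heavy, then $\pi$ is uniform.

Fix $x$. Let $h_l(t)$ be the features of $(1-t)\pi\theta+t\theta^*$. The part of the pre-activation that comes from the parameters $(W_l^\pi,b_l^\pi)$ of $\pi\theta$ is
\[
\zeta_l(t)=(1-t)\big(W_l^\pi h_{l-1}(t)+b_l^\pi\big).
\]
In layers $l\le L-2$, the weights of $\theta^*$ have norm at most $2B$ and its biases have norm at most $3B$. Hence $M_l=1+\max_t\norm{h_l(t)}+\operatorname{Lip}(h_l)$ satisfies $M_l\le8BM_{l-1}$ for these $l$, with $M_0\le2$. It follows that for every $l\le L-1$ the curve $\zeta_l$ is bounded by $R$ and is $R$-Lipschitz. The input from the carriers to each replica is also bounded by $R$. The alarms can only lower pre-activations, and the output matrix has norm at most $Q$. So the error in the theorem is at most $Q$ for every permutation.

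Given the permutations of the earlier layers, $\zeta_l$ is a fixed curve whose coordinates are permuted at random. In layer $L-1$ this applies to the light coordinates, of which there are at least $n/2$. For a uniformly random set $S$ of $s$ coordinates out of at least $n/2$,
\[
\EE\max_t\norm{\zeta_l(t)_S}\le\EE\norm{\zeta_l(0)_S}+\int_0^1\EE\norm{\zeta_l'(t)_S}\,dt\le2R\sqrt{2s/n}.
\]
Similarly, the columns of $W_L^\pi$ at the replicas have expected squared Frobenius norm at most $2mB^2K/n$. By Markov's inequality, the following hold for all $t$, with probability at least $1-Q\omega$:
\begin{enumerate}
\item[(i)] At the timer and at each alarm, $|\zeta|\le\nu:=n^{-1/3}$.
\item[(ii)] The vector $\zeta$ has norm at most $\omega$ on the carriers of each layer, on the union of the replicas, and on the slots occupied by light neurons.
\item[(iii)] The columns of $W_L^\pi$ at the replicas have Frobenius norm at most $\omega$.
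\end{enumerate}
The failure of this event contributes at most $Q\omega$ to the expected error. From now on we assume (i)--(iii).

\medskip\noindent\underline{Step 3: The alarms.}
By (i), the pre-activation of alarm $i$ is within $2\nu$ of $t(t-t_i)/J$. Let $s_i(t)$ be $t\Gamma$ times the value of this alarm, and let $s_J=0$. Then $s_i(t)$ is the amount subtracted from the pre-activation of each neuron with label $i$.

Call label $i$ \emph{closed} if $t\ge t_i+1/J$. In this case $s_i\ge(\Gamma/J)(J^{-3}-2\nu)\ge2R$, so all neurons with this label vanish. Call it \emph{open} if $i=J$ or $t\le t_i-1/J$. In this case
\[
s_i\le\Gamma\,t\max(2\nu-t/J^2,0)\le\Gamma J^2\nu^2 .
\]
Replacing $s_i$ by zero for all open labels changes the output by at most $Q\sqrt n\,\nu^2\le Q\omega$, and we make this replacement. The open labels are those with $i\ge i_0$, for an $i_0$ with $|i_0-Jt|\le2$. At most two labels are neither open nor closed, and they are less than $J$.

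\medskip\noindent\underline{Step 4: The replicas.}
By (ii) and homogeneity, the carriers of layer $l$ have value $t^lg_l+O(\omega)$. By (ii) and (iii), the open replicas contribute $t^L\kappa(t_{i_0})f_g(x)$ to the output, up to an error $Q\omega$. By \eqref{eq:ci}, the at most two other replicas that are not closed contribute at most $O(\tau)+Q\omega$. Since $t^L\kappa(t_{i_0})=\lambda(t)+O(\tau)$, all replicas together contribute $\lambda(t)f_g(x)$, up to an error $O(\tau)+Q\omega$.

\medskip\noindent\underline{Step 5: The slots and groups.}
It remains to show that these neurons contribute about $(1-\lambda(t))f_\theta(x)$. If $t\ge\tau+1/J$, they are all closed and $\lambda(t)=1$. So assume $t<\tau+1/J\le2\tau$. Then $\norm{\zeta_{L-1}(t)-\zeta_{L-1}(0)}\le2\tau R$. Let $\phi_j$ be the activations of the last hidden layer of $\theta$ at $x$, so that $f_\theta(x)=\sum_ja_j\phi_j$.

By (ii), the slots occupied by light neurons contribute at most $Q\omega$. Let $A$ be the matrix of heavy columns, and $A'$ the matrix of the corresponding points of $\mathcal N$. Then $\norm{A'-A}\le\tau$. As $|t/\tau-\lambda(t)|\le1/I\le\tau$, the output matrix of the heavy neurons is
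\[
(1-t)A-(t/\tau)A'=(1-\lambda(t))A+O(\tau).
\]
If label $I$ is open, they contribute $(1-\lambda(t))\sum_{j\text{ heavy}}a_j\phi_j+O(\tau)$. If it is not open, then $1-\lambda(t)\le\tau$, and the same estimate holds because both sides are $O(\tau)$.

For the groups, replace the factor $1-t$ in their output weights by $1$, and $\zeta_{L-1}(t)$ by $\zeta_{L-1}(0)$. This costs $O(\tau)$. Let $X_i=\sum a_j\phi_j$ and $Y_i=\sum\norm{a_j}\phi_j$, summed over the neurons sent to group $i$. An open group now contributes $X_i$, and any group contributes a vector of norm at most $Y_i$. Let $X$ and $Y$ be the same sums over all light neurons, so that $\norm X\le Y\le\sqrt mBR$. Put
\[
D=\sum_{i<I}\big(\norm{X_i-X/I}+|Y_i-Y/I|\big),
\]
which does not depend on $t$. The number of open groups is within two of $I(1-\lambda(t))$, and at most two other groups are not closed. So the groups contribute $(1-\lambda(t))X+O(D+\tau)$.

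Under the unconditioned law of $\pi$, each group is a uniformly random subset of the light neurons, of relative size $1/I+O(K/n)$. By the variance formula for sampling without replacement, the variances of $X_i$ and $Y_i$ are at most $\sum_{j\text{ light}}\norm{a_j}^2\phi_j^2\le\rho^2R^2$. Hence $\EE D\le O(I\rho)+O(IK/n)\le O(\tau)+Q\omega$.

All these bounds are uniform in $t$. Adding them shows that the expected maximal error is at most $O(\tau)+Q(k/n)^{1/6}$. Choose $\tau$ so that the first term is at most $\eps/2$. Then choose $C$ so that the second term is at most $\eps/2$ whenever $n\ge Ck$. \qed

\end{document}
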